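# The Noise Margin of Discrete-time Bearing-only Circumnavigation: A Sharp Fast-Sampling Threshold and Logarithmic-Spiral Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much bearing noise a discrete-time circumnavigation loop can tolerate when its estimator is not tuned to the sampling interval $T$. With exact bearings of a stationary target, the integral-compensated loop of Sui and Deghat converges globally. We show that its critical noise level is asymptotic, as $T\to0$, to $\frac{2-k_x}{8k_x}\frac{k_\omega T}{d^*}$ radians, where $k_x$ is the estimator gain, $k_\omega$ the tangential speed and $d^*$ the desired radius. Below this level we find the limiting worst-case error of an agent that starts on the orbit with a perfect estimate. Above it, a constant bias or bounded zero-mean noise drives that agent to infinity. We then classify the smooth, linearly stable, memoryless estimators that commute with similarities of the plane. Under bounded-speed control with tangential speed $k_\omega$, a noise margin independent of $T$ is attainable exactly when small corrections move the estimate along a logarithmic spiral about the agent. An explicit estimator of this kind also retains global exponential convergence with exact bearings, for sufficiently fast sampling.

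## I. INTRODUCTION

In bearing-only target localization and circumnavigation (BoTLC), an agent must orbit a target whose direction it can sense but whose distance it cannot. The standard design [1], [2] moves a position estimate orthogonally toward the measured line of sight and regulates the distance to that estimate.

When this design is sampled, the agent settles on too large an orbit. Sui and Deghat [3], who also review the earlier discrete-time work, remove the offset with an integral compensator. Their update laws do not contain the sampling interval $T$, and any estimator gain in $(0,2)$ is allowed. They prove exponential convergence from every initial position and estimate, and leave measurement noise open.

Projection estimators are known to be sensitive to noise in open loop. The pseudolinear filter has a range bias [4], which has motivated total least squares designs for circumnavigation [5]. Kaczmarz's method needs strong underrelaxation on inconsistent data [6], and poorly excited adaptive filters drift [7]. These results do not locate the noise level at which the closed loop fails, or identify the estimators that avoid the failure.

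A second line of work starts from the continuous-time scalar estimator of Cao et al. [8]. Sui and Deghat [9] realize it without bearing rates by using the estimated range times an exponential of the bearing angle as a coordinate. They examine noise by simulation and leave its analysis open. Their coordinate is constant on logarithmic spirals, and we use it below. We show that, within a natural class of sampled estimators, conserving it is necessary for robustness uniform in $T$.

The contributions are the following.

- **A sharp threshold.** For the loop of [3], started on the orbit with a perfect estimate, we determine the critical noise level as $T\to0$ and the worst-case error below it (Theorem 4.1). The level is proportional to $T$, so faster sampling makes the loop less robust. At a fixed $T$ with $k_\omega T<k_xd^*$, arbitrarily small biases cause escape from distant starts (Proposition 2.1).

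- **Matching bounds for a class of estimators.** Consider a smooth, linearly stable, memoryless estimator that commutes with similarities. If it makes no first-order range correction, its noise margin is $O(T)$. If it does, and departs from a logarithmic spiral at order $m$, the margin is $\Theta(T^{1/m})$. Only exact spirals keep the margin away from zero. The limitations hold for every deterministic bounded-speed radial controller (Theorem 4.2), and the controller of [3] gives the matching guarantees (Theorem 4.3).

- **An estimator that attains a uniform margin.** For small $T$ and a small noise bound $\epsilon$, a spiral estimator has ultimate error $O(\epsilon)$, uniformly in $T$. Under a gain condition and a specified initial guess, this holds from every initial distance of at least $d^*$. With exact bearings it converges globally under an explicit bound on $T$ (Theorem 4.4).

## II. PRELIMINARIES

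### A. Background and Notation

We identify the plane with $\mathbb C$ and measure lengths in units of $d^*$. The target $x$ is stationary. At time $kT$, the agent is at $y_k$ and holds the estimate $\hat x_k$. Put
$$p_k=x-y_k=d_k\varphi_k,\qquad q_k=\hat x_k-y_k,\qquad \hat d_k=|q_k|,$$
where $d_k>0$ and $|\varphi_k|=1$. The estimation and tracking errors are $\tilde x_k=\hat x_k-x$ and $\delta_k=d_k-1$. The measured bearing is
$$\psi_k=e^{-in_k}\varphi_k,\qquad |n_k|\le\epsilon\le\tfrac12. \tag{1}$$
Define the angular estimation error $\chi_k$ and the innovation $\gamma_k$, both in $(-\pi,\pi]$, by
$$q_k=\hat d_ke^{i\chi_k}\varphi_k=\hat d_ke^{i\gamma_k}\psi_k. \tag{2}$$
Thus $\gamma_k=\chi_k+n_k$ modulo $2\pi$.

Let $s=k_\omega T/d^*$ and $\tau=k_cT$, where $k_c>0$ is the radial gain. The agent makes a radial step $v_k$ and a tangential step $s$ relative to the measured bearing:
$$y_{k+1}=y_k+(v_k-is)\psi_k. \tag{3}$$
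The controller of [3], written with its adaptive reference radius $r_k$, is
$$v_k=\tau(\hat d_k-r_k),\qquad r_{k+1}=\frac{r_k}{1+k_\zeta(\hat d_k-1)},\qquad r_0=1. \tag{4}$$
The *projection estimator* of [3] is
$$\hat x_{k+1}=y_k+\hat d_k\big(\cos\gamma_k+i(1-k_x)\sin\gamma_k\big)\psi_k,\qquad 0<k_x<2. \tag{5}$$
From (3) we have
$$p_{k+1}=\big[d_k-v_k\cos n_k+s\sin n_k+i(s\cos n_k+v_k\sin n_k)\big]\varphi_k, \tag{6}$$
and, under (5),
$$q_{k+1}=\big[\hat d_k\cos\gamma_k-v_k+i\big((1-k_x)\hat d_k\sin\gamma_k+s\big)\big]\psi_k. \tag{7}$$

**Assumption 2.1.** The numbers $d^*,k_c,k_\omega$ and the estimator do not depend on $T$. Whenever (4) is used, the conditions of [3, Thm. 4.1] hold:
$$0<\tau\le1,\qquad 0<s^2<\tau(2-\tau),\qquad 0<k_\zeta<\frac{\tau}{2+\tau}. \tag{8}$$

This assumption is in force throughout. Subject to (8), $k_\zeta$ may depend on $T$ in any way. Note that $s/\tau$ is constant. We write $\Delta z_k=z_{k+1}-z_k$. Except in Section II-C, constants are independent of $T$, $k_\zeta$, $k$, $d_0$ and the noise sequence.

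### B. Problem Statements

The localization problem of [3] asks for an update $\hat x_{k+1}=f(\hat x_k,y_k,\psi_k)$. We call such an update *memoryless*, since it stores only the estimate. If $f$ commutes with translations, rotations and dilations, then for $q_k\ne0$ it has the form
$$\hat x_{k+1}=y_k+q_kG(\gamma_k). \tag{9}$$
Suppose that $G(0)=1$ and that $G$ is $C^2$ near $0$. There, write $G=e^{\ell-i\alpha}$ with real functions $\ell,\alpha$ vanishing at $0$, and define
$$k_x=\alpha'(0),\qquad \beta=\ell'(0)/k_x,\qquad D(\gamma)=\ell(\gamma)-\beta\alpha(\gamma). \tag{10}$$
Let $\mathcal E$ be the class of these estimators with $0<k_x<2$ and $\beta\ge0$.

These two inequalities express linear stability. Along the desired orbit the bearing turns by $\theta=\arcsin s$ per sample. The linearized estimation error is multiplied by $\begin{bmatrix}1&\ell'(0)\\0&1-k_x\end{bmatrix}$ and then rotated by $-\theta$. The product has determinant $1-k_x$ and trace $(2-k_x)\cos\theta-\ell'(0)\sin\theta$. It is Schur stable for all small $T$ exactly when the inequalities hold.

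The estimator (5) belongs to $\mathcal E$ and has $\beta=0$. We call a member of $\mathcal E$ a *spiral estimator* if $\beta>0$ and $D\equiv0$ near $0$. Its small corrections preserve $\hat d\,e^{\beta\chi}$, so they move the estimate along a logarithmic spiral centered at the agent.

An *exact start* means $d_0=1$ and $\hat x_0=x$.

**Problem 2.1 (Noise Margin).** Fix $\eta\in(0,1/4]$. Determine the supremum $\epsilon^*(T)$ of the bounds $\epsilon$ such that, from an exact start, every noise sequence (1) gives
$$|\delta_k|\le\eta,\qquad |\tilde x_k|\le\eta \tag{11}$$
for all $k$. If there is no such bound, set $\epsilon^*(T)=0$.

**Problem 2.2 (Uniform Robustness).** Find all estimators in $\mathcal E$ for which $\liminf_{T\to0}\epsilon^*(T)>0$ is attainable.

### C. Motivation: Shortcomings of the Projection Estimator

We first show that global convergence can be destroyed by arbitrarily small noise at a fixed sampling interval. The hypothesis $s<k_x$ below follows from (8) whenever $k_x\ge1$, so it covers the gains simulated in [3].

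**Proposition 2.1.** *Consider (3)–(5) with $s<k_x$. Let $c=\sqrt{1-s^2/k_x^2}$ and $\hat x_0=y_0+(c+is/k_x)\psi_0$. There is a constant $C$, depending on $T$ and the gains, with the following properties.*

1. *If $n_k\equiv\epsilon>0$ and $d_0\ge C/\epsilon$, then $d_k\ge d_0+ks\epsilon/2$ for all $k$.*
2. *If $n_k\equiv0$ and $d_0\ge C$, then $d_k\ge d_0/2$ and $|\tilde x_k|\ge d_0/2-2$ for all $k\le d_0^2/C$.*

*Proof.* Let $Q_k=q_k/\psi_k$ and $\theta_k=\arg(p_{k+1}/p_k)$. Since the noise is constant, (7) gives
$$Q_{k+1}=e^{-i\theta_k}\big[\operatorname{Re}Q_k-v_k+i\big((1-k_x)\operatorname{Im}Q_k+s\big)\big].$$
Together with (4), this is a system with state $(Q,r)$ and input $\theta$. For zero input, the initial state is an equilibrium with $v=0$. The Jacobian there is block triangular, with diagonal blocks
$$1-k_x\qquad\text{and}\qquad\begin{bmatrix}1-\tau c&\tau\\-k_\zeta c&1\end{bmatrix}.$$
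The characteristic polynomial $P$ of the second block satisfies $P(0)=1-\tau c(1-k_\zeta)\in(0,1)$, $P(1)=\tau ck_\zeta>0$ and $P(-1)>0$. The equilibrium is therefore exponentially stable. Hence $\hat d_k\le2$ and $|v_k|\le C_1\max_{j<k}|\theta_j|\le s$, provided this maximum is small enough.

If $|v_k|\le s$ and $d_k>2s$, then $|\theta_k|\le\arcsin(2s/d_k)$. For large $d_0$, induction now gives $|v_k|\le C_2/d_0$ for as long as the distance has stayed at least $d_0/2$. During that time, (6) yields
$$d_{k+1}\ge d_k-C_2/d_0+s\sin n_k .$$
Both claims follow. ∎

**Remark 2.1.** The persistence-of-excitation estimate in [3, Lem. 4.3] guarantees a decay rate of order $d_0^{-2}$ per sample for these initial conditions. Part 2 shows that this order cannot be improved.

## III. PROPOSED ALGORITHM

We keep the controller (4) and replace (5) by
$$\hat x_{k+1}=y_k+\hat d_k\,e^{\beta\gamma_k}\psi_k,\qquad 0<\beta<1, \tag{12}$$
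with $\hat x_{k+1}=y_k$ if $\hat d_k=0$. This is the spiral estimator $G(\gamma)=e^{(\beta-i)\gamma}$. It uses neither $T$ nor an additional state, and it is a sampled counterpart of the estimators in [8], [9].

**Remark 3.1.** To compare (5) and (12), hold the agent still and let the measured ray oscillate slightly. Every nonzero projection shortens $\hat d$, and these losses accumulate once per sample. Only the agent's motion can restore the range, and the motion per sample vanishes with $T$. Under (12), the estimate returns to the same point whenever the ray returns to the same direction.

## IV. STABILITY ANALYSIS

The compensator update in (4) can be written as
$$r_{k+1}=r_k-c_k(\hat d_k-1),\qquad 0<c_k=\frac{k_\zeta r_k}{1-k_\zeta+k_\zeta\hat d_k}\overset{(8)}{\le}\frac{\tau r_k}{2}. \tag{13}$$
The first lemma bounds the response of the radial loop uniformly in $T$ and $k_\zeta$. Like the proof in [3], it uses a hexagon, here chosen to allow persistent inputs.

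**Lemma 4.1.** *Let $0<\tau\le1$, $0\le c_k\le2\tau/3$, $|a_k|\le A$, $|b_k|\le B$, and*
$$e_{k+1}=(1-\tau)e_k+\tau(z_k+a_k),\qquad z_{k+1}=z_k-c_k(e_k-b_k).$$
*Then each step preserves the set*
$$|e|\le6A+5B,\qquad |z|\le5A+5B,\qquad |e-z|\le5A+4B.$$
*If $\inf c_k>0$, then $\limsup|e_k|$ and $\limsup|z_k|$ are at most $6(\limsup|a_k|+\limsup|b_k|)$.*

*Proof.* With $u_k=e_k-z_k$,
$$u_{k+1}=(1-\tau)u_k+\tau\Big(a_k+\frac{c_k}{\tau}(e_k-b_k)\Big),\qquad z_{k+1}=(1-c_k)z_k+c_k(b_k-u_k).$$
The updates of $e,u,z$ are thus convex combinations, and substituting the bounds proves invariance. Enlarging $A$ shows that every solution is bounded.

Denote upper limits of absolute values by bars. If $\inf c_k>0$, the same updates give $\bar e\le\bar z+\bar a$, $\bar u\le\bar a+\frac23(\bar e+\bar b)$ and $\bar z\le\bar u+\bar b$. These imply the last claim. ∎

### A. The Critical Noise Level of the Projection Estimator

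Define
$$\Lambda=\frac{2-k_x}{2k_x},\qquad \epsilon_T=\frac{\Lambda s}{4}=\frac{2-k_x}{8k_x}\,\frac{k_\omega T}{d^*},\qquad \Psi(d)=\frac{4(d-1)}{d^2}. \tag{14}$$
The function $\Psi$ increases on $(0,2]$ to $\Psi(2)=1$ and then decreases to zero.

Write $n_k=\epsilon_T\nu_k$, and suppose $|\nu_k|\le N$ for a fixed $N$. Constants in this subsection may depend on $N$. Introduce the bounded sequences
$$\mu_0=0,\qquad \Delta\mu_k=k_x(\nu_k-\mu_k),\qquad h_k=\Lambda\,\Delta\mu_k=(1-k_x/2)(\nu_k-\mu_k).$$
The next lemma reduces the closed loop to one scalar recursion, valid for all time.

**Lemma 4.2.** *Consider (3)–(5) from an exact start. For all small $T$ and all $k$, we have $d_k\ge1/(N+4)$, $\hat d_k=1+O(s)$ and $\chi_k=O(s)$. Moreover, there is a sequence $Y_k=d_k+O(s)$, with $Y_k$ determined by $\nu_0,\dots,\nu_{k-1}$, such that*
$$\Delta Y_k=s\epsilon_T\Big[\nu_k+\tfrac14h_k^2-\Psi(d_k)+O(s)\Big]. \tag{15}$$

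*Proof.* Let $\underline d=1/(N+4)$. We work up to the first time at which $d_k<\underline d$, and show at the end that no such time exists.

*Step 1: A priori bounds.* Suppose that $|\hat d_j-1|\le1/4$, $|r_j-1|\le1/4$ and $|\chi_j|\le C_1s$ for $j\le k$. Then $v_j,\gamma_j=O(s)$, and (6)–(7) give
$$\chi_{j+1}=(1-k_x)\chi_j-k_xn_j+\frac{s}{\hat d_j}-\frac{s}{d_j}+O(s^2),\qquad \hat d_{j+1}=\hat d_j-v_j+O(s^2). \tag{16}$$
Since $|1-k_x|<1$, choosing $C_1$ large and then $T$ small preserves the bound on $\chi$.

By (13), Lemma 4.1 applies to $e=\hat d-1$ and $z=r-1$, with $A=O(s)$ and $B=0$. It gives $\hat d_{k+1}=1+O(s)$ and $r_{k+1}=1+O(s)$, which closes the induction. In particular, $v_k=O(s^2)$.

*Step 2: The drift.* Expanding (6)–(7) once more gives
$$\Delta d_k=-v_k+sn_k+\frac{s^2}{2d_k}+O(s^3),$$
$$\Delta\hat d_k=-v_k-\tfrac12\gamma_k^2+\tfrac12\big((1-k_x)\gamma_k+s\big)^2+O(s^3).$$
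The remainders are uniform over $d_k\ge\underline d$. With $g_k=1-1/d_k$, subtraction yields
$$\Delta(d_k-\hat d_k)=sn_k-\tfrac12s^2g_k+\Lambda(k_x\gamma_k)^2-(\Lambda-\tfrac12)s\,k_x\gamma_k+O(s^3). \tag{17}$$

Let $m_k=\epsilon_T\mu_k$. The sequence $\chi_k+m_k-sg_k/k_x$ starts at zero. By (16) and $\Delta g_k=O(s^2)$, each step multiplies it by $1-k_x$ and adds $O(s^2)$. It is therefore $O(s^2)$, and so
$$k_x\gamma_k=\Delta m_k+sg_k+O(s^2).$$
Substituting into (17) gives
$$\Delta(d_k-\hat d_k)=sn_k+\Lambda(\Delta m_k)^2-\Lambda s^2g_k(1-g_k)+s\big(2\Lambda g_k-\Lambda+\tfrac12\big)\Delta m_k+O(s^3).$$
Set
$$Y_k=1+d_k-\hat d_k-s\big(2\Lambda g_k-\Lambda+\tfrac12\big)m_k .$$
Since $\Delta g_k=O(s^2)$ and $4g_k(1-g_k)=\Psi(d_k)$, we obtain (15).

*Step 3: The lower bound.* For $d\le2\underline d$ we have $\Psi(d)\le-N-1$, so $Y_k$ increases whenever $d_k\le2\underline d$. Its increments are $O(s^2)$, and it differs from $d_k$ by $O(s)$. Hence $d_k\ge2\underline d-O(s)>\underline d$ throughout. ∎

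We refer to the reasoning in Step 3, in either direction, as the *barrier argument*.

**Theorem 4.1.** *Consider the loop (3)–(5) from an exact start, under Assumption 2.1.*

1. *For each $N\in[0,1)$,*
$$\lim_{T\to0}\ \sup_{|n_j|\le N\epsilon_T}\ \sup_k|\delta_k|=\frac{1-\sqrt{1-N}}{1+\sqrt{1-N}}. \tag{18}$$
2. *For each $N>1$ and all small $T$, the bias $n_k\equiv N\epsilon_T$ makes $d_k$ grow at least linearly in $k$.*
3. *Let $n_k=\epsilon_T\nu_k$, where the $\nu_k$ are i.i.d. with a fixed bounded law of mean zero and $\mathbb P(\nu_0>1)>0$. For all small $T$, $d_k\to\infty$ almost surely.*

*In all three cases, the estimated distance satisfies $\hat d_k=1+O(T)$ for all $k$.*

*Proof.* The last statement is part of Lemma 4.2. We treat the three claims in order.

**Part I.** We show that no noise sequence produces more outward drift than the constant bias, up to a telescoping term. Let $\mu_k^\circ=(\mu_k+\mu_{k+1})/2$. Then $\nu_k=\mu^\circ_k+h_k$ and $2\mu_k^\circ h_k=\Lambda\Delta(\mu_k^2)$. Also,
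$$\nu_k^2-(\mu_k^\circ)^2\le N^2-(\mu_k^\circ)^2\le2N(N-\mu_k^\circ).$$
Consequently
$$h_k^2\le2N(N-\nu_k)+2Nh_k-\Lambda\Delta(\mu_k^2).$$
With the bounded sequence $S_k=\frac\Lambda4(2N\mu_k-\mu_k^2)$, this gives
$$\nu_k+\tfrac14h_k^2\le\nu_k+\tfrac N2(N-\nu_k)+\Delta S_k\le N+\Delta S_k .$$
By (15),
$$\Delta(Y_k-s\epsilon_TS_k)\le s\epsilon_T\big[N-\Psi(d_k)+O(s)\big].$$

Let $b$ denote the right side of (18). Then $\Psi(1+b)=N$, and $\Psi>N$ on $(1+b,2]$. The barrier argument gives $d_k\le1+b+o(1)$, uniformly in $k$ and the noise.

In the other direction, $\Delta Y_k\ge s\epsilon_T[-N-\Psi(d_k)+O(s)]$ and $\Psi(1-b)\le-N$. Hence $d_k\ge1-b-o(1)$.

Finally, take $\nu_k\equiv N$ and fix $\iota>0$. For small $T$, $Y_k$ increases by at least a fixed positive amount whenever $d_k\le1+b-\iota$. The distance must therefore exceed that value. This proves (18).

**Part II.** Since $\Psi\le1$, (15) gives $\Delta Y_k\ge s\epsilon_T(N-1)/2$ for small $T$.

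**Part III.** Let $\mathcal F_k$ be generated by $\nu_0,\dots,\nu_{k-1}$. Then
$$\mathbb E\big[\nu_k+\tfrac14h_k^2\,\big|\,\mathcal F_k\big]\ge\tfrac14(1-k_x/2)^2\,\mathbb E\nu_0^2=:3c>0.$$
Choose $\iota>0$ with $\mathbb P(\nu_0\ge1+2\iota)>0$, and choose $d^\circ$ with $\Psi\le c$ on $[d^\circ,\infty)$. Take $T$ so small that $|Y_k-d_k|\le1$ and the remainder in (15) has modulus at most $\min\{c,\iota\}$.

Whenever $Y_k\ge d^\circ+1$, we then have $\Delta Y_k\ge s\epsilon_T(c+M_k)$, where the $M_k$ are bounded martingale differences. By the Azuma–Hoeffding inequality [10] and a union bound, there is a constant $H$ such that, for every $j$,
$$\mathbb P\Big(\sum_{k=j}^{j+l-1}M_k\ge-H-\tfrac12cl\ \text{ for all }l\ge1\ \Big|\ \mathcal F_j\Big)\ge\tfrac12 .$$
So from any state with $Y_j\ge d^\circ+1+s\epsilon_TH$, the agent escapes with conditional probability at least $1/2$.

Each sample with $\nu_k\ge1+2\iota$ raises $Y_k$ by at least $s\epsilon_T\iota$. Since $Y_k\ge-1$, a run of such samples of a fixed length reaches the level above from every state. Thus $\mathbb P(d_k\to\infty\mid\mathcal F_j)$ is bounded below by a positive constant independent of $j$. Lévy's zero–one law [10] completes the proof. ∎

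**Remark 4.1.** Lemma 4.2 gives $|\tilde x_k|=|\delta_k|+O(s)$. Hence (18) solves Problem 2.1 for the loop of [3]:
$$\epsilon^*(T)=\frac{4\eta}{(1+\eta)^2}\,\epsilon_T\,(1+o(1)).$$
As $N\uparrow1$, the limiting worst-case radius rises to $2d^*$, and for $N>1$ it is infinite. The failure does not show in the estimated distance, which is the only signal the compensator receives.

### B. Limits for All Bounded-Speed Controllers

Fix an estimator in $\mathcal E$. Choose a small $\gamma^\circ>0$ and $\vartheta<1$ such that, for $0<|\gamma|\le\gamma^\circ$,
$$|\gamma-\alpha(\gamma)|\le\vartheta|\gamma|,\qquad |D(\gamma)|\le\tfrac12|\alpha(\gamma)|. \tag{19}$$
In particular, $\alpha(\gamma)$ has the sign of $\gamma$ and $|\alpha(\gamma)|\le2|\gamma|$.

Let $w_k=\log(q_k/p_k)=\ln(\hat d_k/d_k)+i\chi_k$ and $\sigma_k=y_{k+1}-y_k$. We have $p_{k+1}=p_k-\sigma_k$ and $q_{k+1}=q_kG(\gamma_k)-\sigma_k$. Therefore, whenever $d_k,\hat d_k\ge1/2$, $|\gamma_k|\le\gamma^\circ$ and $v_k=O(s)$,
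$$\Delta w_k=\ell(\gamma_k)-i\alpha(\gamma_k)+\sigma_k\Big(\frac1{p_k}-\frac1{q_kG(\gamma_k)}\Big)(1+O(s)). \tag{20}$$
The last term is $O(s)$.

Call a controller *admissible* if it has the form (3), with $v_k$ given by a deterministic causal rule, and $v_k=O(s)$ for as long as (11) has held. The rule may use $T$ and unlimited memory.

The controller (4) is admissible. Indeed, (11) implies $\hat d_k\le3/2$, and $\cos n_k\ge3/4$. So (6) and (13) give
$$\Delta(r_k-d_k)\le\tau\big(\tfrac32+s/\tau-\tfrac14r_k\big),$$
which keeps $r_k$ bounded independently of $T$.

**Theorem 4.2.** *For any estimator in $\mathcal E$ and any admissible controller, the following hold as $T\to0$.*

1. *If $\beta=0$, then $\epsilon^*(T)=O(T)$.*
2. *If $D$ is not identically zero on any neighborhood of $0$, then $\epsilon^*(T)\to0$.*
3. *If $D(\gamma)=c\gamma^m+o(\gamma^m)$ with $c\ne0$ and an integer $m\ge2$, then $\epsilon^*(T)=O(T^{1/m})$.*

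*Proof.* In each part we construct a noise sequence, assume that (11) holds forever, and reach a contradiction.

**Part I: Constant bias.** Let $\beta=0$ and $n_k\equiv Ms$, where $M$ is a constant. By (19)–(20), for small $T$,
$$|\gamma_{k+1}|\le\vartheta|\gamma_k|+O(s).$$
Hence eventually $|\gamma_k|\le Cs$, with $C$ independent of $M$. Since $\ell(\gamma)=O(\gamma^2)$, the identity
$$q_{k+1}/\psi_k=\hat d_ke^{\ell(\gamma_k)+i(\gamma_k-\alpha(\gamma_k))}-v_k+is$$
then gives $\Delta\hat d_k\le-v_k+C's^2$, with $C'$ also independent of $M$. On the other hand, (6) gives $\Delta d_k\ge-v_k+Ms^2-O_M(s^3)$. With $M=C'+1$ and $T$ small, $d_k-\hat d_k$ is unbounded. This contradicts (11) and proves claim 1.

**Part II: Switching noise.** Let $t\le\min\{\gamma^\circ,1/10\}$, and take $-t\le\gamma_-<0<\gamma_+\le t$. Write $\alpha_\pm=\alpha(\gamma_\pm)$ and $D_\pm=D(\gamma_\pm)$. Define $\lambda$ and $h$ by $\ell(\gamma_\pm)=\lambda\alpha_\pm+h$. Solving gives
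$$h=\frac{\alpha_+|\alpha_-|}{\alpha_++|\alpha_-|}\Big(\frac{D_+}{\alpha_+}-\frac{D_-}{\alpha_-}\Big). \tag{21}$$
By (19), $|\lambda|\le\beta+1/2$ and $|h|\le\min\{\alpha_+,|\alpha_-|\}$. Let $Cs$ bound the last term of (20), and suppose that
$$|h|>(\beta+2)Cs. \tag{22}$$

Choose $n_k$ so that $\gamma_k=\gamma_+$ when $\chi_k\ge0$, and $\gamma_k=\gamma_-$ otherwise. By (20) and (22), $\Delta\chi_k$ lies in $[-4t,0]$ in the first case and in $[0,4t]$ in the second. Thus $|\chi_k|\le4t$ and $|n_k|\le5t$ for all $k$.

Every increment of $\operatorname{Re}w_k+\lambda\chi_k$ is within $(\beta+3/2)Cs$ of $h$. By (22) this sequence is unbounded, which contradicts (11). Hence (22) implies $\epsilon^*(T)\le5t$.

For claim 2, note that $D/\alpha\to0$ at the origin. If (21) vanished for all choices of $\gamma_\pm$, then $D/\alpha$ would be constant on $[-t,t]\setminus\{0\}$, and so $D$ would vanish there. Thus each $t$ admits a choice with $h\ne0$, and (22) holds for small $T$.

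For claim 3, take $\gamma_+=t$ and $\gamma_-=-t/2$. Then
$$h=\tfrac c3\big(1+2(-\tfrac12)^m\big)t^m+o(t^m).$$
The coefficient is nonzero, so (22) holds when $t$ is a large constant multiple of $s^{1/m}$. ∎

The need for a conserved quantity does not come from the symmetry imposed on $\mathcal E$. The same construction applies to analytic estimators with no symmetry.

**Proposition 4.1.** *Fix $y_0\ne x^\circ$. Let $f$ be a memoryless estimator, independent of $T$ and real analytic near $\big(x^\circ,y_0,\frac{x^\circ-y_0}{|x^\circ-y_0|}\big)$. Put*
$$F(\xi,\gamma)=f\Big(\xi,\,y_0,\,e^{-i\gamma}\frac{\xi-y_0}{|\xi-y_0|}\Big).$$
*Suppose that $F(\xi,0)=\xi$ and that $\partial_\gamma F(x^\circ,0)$ is not a real multiple of $x^\circ-y_0$. Then at least one of the following holds.*

1. *There is an analytic function $I$ with $\nabla I\ne0$ such that $I(F(\xi,\gamma))=I(\xi)$ near $(x^\circ,0)$.*
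2. *There are a target $x$ near $x^\circ$ and $\eta'>0$ with the following property. For every $\epsilon>0$, every speed bound and all small $T$, some noise bounded by $\epsilon$ takes the estimate from $\hat x_0=x$ to $|\tilde x_k|>\eta'$, however the agent moves from $y_0$ within that speed bound.*

*Proof.* The flow-box theorem gives an analytic first integral $I$ of the vector field $\partial_\gamma F(\cdot,0)$, with $\nabla I\ne0$. If claim 1 fails, then
$$I(F(\xi,\gamma))-I(\xi)=c(\xi)\gamma^m+O(\gamma^{m+1})$$
for some $m\ge2$ and $c\not\equiv0$. Choose $x$ near $x^\circ$ with $c(x)\ne0$.

First hold the agent at $y_0$. Then $\Delta\chi_k=-a(\hat x_k)\gamma_k+O(\gamma_k^2)$, where $a\ne0$ near $x^\circ$. Choose $\gamma_k\in\{t,-t/2\}$ so that $\chi_k\Delta\chi_k\le0$. This keeps $\chi_k$ and $n_k$ of order $t$.

Define $\lambda,h$ by $c(x)\gamma^m=\lambda a(x)\gamma+h$ at these two values of $\gamma$. As above, $|h|$ is a positive multiple of $t^m$, and $\lambda=O(t^{m-1})$. While $|\tilde x_k|\le2\eta'$, the increments of $I(\hat x_k)+\lambda\chi_k$ are $h+O((\eta'+t)t^m)$. For small $\eta'$ and all small $t$, the estimate therefore leaves this ball in finitely many steps.

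A moving agent travels only $O(T)$ during these steps. By continuity, the same finite noise sequence proves claim 2. ∎

### C. Attainability

**Theorem 4.3.** *Use the controller (4) under Assumption 2.1. Let the estimator belong to $\mathcal E$, with $\beta>0$ and $|D(\gamma)|\le K|\gamma|^m$ near $0$, where $K\ge0$ and $m\ge2$. Put*
$$\Sigma=\epsilon+s+K\epsilon^m/s .$$
*There are constants $\Sigma_0,C>0$ such that the following hold for every noise sequence (1), provided $\Sigma\le\Sigma_0$.*

1. *From an exact start, $|\delta_k|+|\tilde x_k|\le C\Sigma$ for all $k$.*
2. *For a spiral estimator ($K=0$), from an exact start,*
$$\limsup_{k\to\infty}\big(|\delta_k|+|\tilde x_k|\big)\le C\epsilon. \tag{23}$$
3. *For a spiral estimator with $\beta k_\omega\le k_cd^*/16$, the bound (23) holds for every $d_0\ge1$, provided $\hat d_0=1$ and $|\gamma_0|\le Ms$ for a fixed $M$. In addition, $|\tilde x_k|\le1/4$ for all $k\ge Cd_0/s$. Here the constants may depend on $M$.*

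Part 3 covers the guess $\hat x_0=y_0+\psi_0$, as well as the guess used in Proposition 2.1.

*Proof.* Part I derives a recursion for a range error measured along spirals. Part II bounds the trajectory, and Part III obtains the ultimate bounds. We argue by induction under the hypothesis
$$d_k\ge\tfrac12,\qquad |\hat d_k-1|\le\tfrac12,\qquad |r_k-1|\le\tfrac13,\qquad |\gamma_k|\le\gamma^\circ, \tag{24}$$
which implies $v_k=O(s)$.

**Part I.** Define
$$R_k=\hat d_ke^{\beta\chi_k},\qquad X_k=d_k-R_k,\qquad E_k=\epsilon+|\chi_k|+s|X_k|/d_k .$$
For small $\gamma^\circ$ and $\Sigma_0$, (24) gives $1/3\le R_k\le2$, so $X_k/d_k$ is bounded. We have $q_kG(\gamma_k)/\varphi_k=R_k+O(\epsilon+|\chi_k|)$ and $\sigma_k/\varphi_k=v_k-is+O(s\epsilon)$. Therefore (20) becomes
$$\Delta w_k=\ell(\gamma_k)-i\alpha(\gamma_k)-(v_k-is)\frac{X_k}{d_kR_k}+O(sE_k). \tag{25}$$
Taking imaginary parts and using (19) gives
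$$|\chi_{k+1}|\le\vartheta|\chi_k|+2\epsilon+O\big(s|X_k|/d_k+sE_k\big). \tag{26}$$

Let $\xi_k=\ln(R_k/d_k)=\operatorname{Re}w_k+\beta\operatorname{Im}w_k$. By (25),
$$\Delta\xi_k=D(\gamma_k)+(\beta s-v_k)\frac{X_k}{d_kR_k}+O(sE_k).$$
In particular, $(\Delta\xi_k)^2=O(|D(\gamma_k)|+sE_k)$. The definitions and (6) give
$$X_{k+1}=\frac{d_{k+1}}{d_k}\Big(X_k-R_k\big(e^{\Delta\xi_k}-1\big)\Big),\qquad d_{k+1}=d_k-v_k+O(s\epsilon+s^2). \tag{27}$$
On substitution the two terms $v_kX_k/d_k$ cancel, leaving
$$X_{k+1}=\Big(1-\frac{\beta s}{d_k}\Big)X_k+O\big(|D(\gamma_k)|+sE_k\big). \tag{28}$$
None of these estimates needs an upper bound on $d_k$.

**Part II.** By (26), $\chi_k$ and $\gamma_k$ remain $O(\epsilon+s)$. Since $m\ge2$, the remainder in (28) is $O(s\Sigma)$. Using $d_k\le2+|X_k|$, we obtain
$$|X_{k+1}|\le|X_k|-s\Big(\frac{\beta|X_k|}{2+|X_k|}-C_1\Sigma\Big). \tag{29}$$
The same inequality holds for the negative part of $X_k$. From an exact start, it follows that $X_k=O(\Sigma)$. In case 3 it follows that $X_k\ge-O(\Sigma)$, and hence $|X_k|/d_k\le1$.

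By (27)–(28),
$$R_{k+1}=R_k-v_k+\beta sX_k/d_k+O(s\Sigma).$$
Apply Lemma 4.1 with
$$e_k=R_k-1,\qquad z_k=r_k-1,\qquad b_k=R_k-\hat d_k=O(\Sigma),\qquad a_k=\frac{\beta s}{\tau}\frac{X_k}{d_k}+O(\Sigma).$$
The initial values are $e_0=O(\Sigma)$ and $z_0=0$.

From an exact start we may take $A,B=O(\Sigma)$, so $e_k,z_k=O(\Sigma)$. In case 3 we may take $A=1/16+O(\Sigma)$ and $B=O(\Sigma)$, so
$$|R_k-1|\le\tfrac38+O(\Sigma),\qquad |r_k-1|\le\tfrac5{16}+O(\Sigma),\qquad d_k\ge\tfrac58-O(\Sigma).$$
In both cases the bounds extend to the next time index and imply (24) there when $\Sigma_0$ is small. The induction is complete.

Since $|\tilde x_k|\le|X_k|+O(|\chi_k|)$ and $\delta_k=X_k+R_k-1$, claim 1 follows. Also, (29) decreases $|X_k|$ by at least $\beta s/20$ whenever $|X_k|\ge1/8$. This proves the time bound in claim 3.

**Part III.** Let $K=0$, and again denote upper limits of absolute values by bars.

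*Step 1: Localization.* By (29), $\bar X=O(\Sigma)$, so eventually $d_k\le2$. Then (26) and (28) give
$$\bar\chi=O(\epsilon+s\bar X),\qquad \bar X=O(\epsilon+\bar\chi+s\bar X).$$
For small $s$, both are $O(\epsilon)$. Hence $\limsup|\tilde x_k|=O(\epsilon)$.

*Step 2: Tracking.* Put $v_\infty=1-\sqrt{1-s^2}$ and $r_\infty=1-v_\infty/\tau$. This time take
$$e_k=\delta_k,\qquad z_k=r_k-r_\infty,\qquad b_k=d_k-\hat d_k,$$
so that $v_k-v_\infty=\tau(e_k-z_k-b_k)$ and $\bar b=O(\epsilon)$. By (6),
$$d_{k+1}=\sqrt{(d_k-v_k)^2+s^2}+O(s\epsilon).$$
The function $\sqrt{t^2+s^2}-t$ equals $v_\infty$ at $t=1-v_\infty$ and has derivative $O(s^2)$ for $t\ge1/4$. So Lemma 4.1 applies with
$$a_k=b_k+O\big(\epsilon+s(|e_k|+|z_k|+|b_k|)\big).$$
By (13) and (24), $\inf c_k>0$. Therefore $\bar e+\bar z=O(\epsilon+s(\bar e+\bar z))$, which proves (23) for small $s$. ∎

Combining Theorems 4.2 and 4.3 solves Problem 2.2 and gives the exact order of the margin at each finite order of departure from a spiral.

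**Corollary 4.1.** *An estimator in $\mathcal E$ has $\liminf_{T\to0}\epsilon^*(T)>0$ under some admissible controller if and only if it is a spiral estimator, and then (4) is such a controller. If $\beta>0$ and $D(\gamma)=c\gamma^m+o(\gamma^m)$ with $c\ne0$ and an integer $m\ge2$, then (4) gives $\epsilon^*(T)=\Theta(T^{1/m})$, and no admissible controller improves this order.*

**Remark 4.2.** The order $\epsilon$ in (23) is optimal. Seen from distance at least $1/2$, the exact bearings of $x$ are within $\epsilon$ of the bearings of both $x\pm\frac12\sin\epsilon$. These two targets can therefore produce the same measurements.

It remains to show that (12) keeps the global result of [3]. We use the following two facts about (3)–(4), valid under (8) with exact bearings and $d_0>0$:

- If $d_k-\hat d_k$ is bounded, then $d_k$ is bounded.
- If $d_k-\hat d_k$ decays exponentially, then so does $\delta_k$.

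These are established in the proofs of [3, Lem. 4.2 and Thm. 4.1], which use the estimator only through the stated hypotheses and $\hat d_k\ge0$.

**Theorem 4.4.** *Suppose that Assumption 2.1 holds, $n_k\equiv0$, $0<\beta<1$ and $k_cT\le e^{-\pi\beta}$. Under (3), (4) and (12), for every $d_0>0$ and every $\hat x_0$, both $\tilde x_k$ and $\delta_k$ converge to zero exponentially, with constants that may depend on the parameters and the initial condition.*

*Proof.* Let $\rho_k=\hat d_ke^{\beta\gamma_k}$, so that $|\tilde x_{k+1}|=|d_k-\rho_k|$. Then
$$p_{k+1}=(d_k-v_k+is)\varphi_k,\qquad q_{k+1}=(\rho_k-v_k+is)\varphi_k .$$
Let $\theta$ and $\hat\theta$ be the arguments of the two factors in parentheses. Since $\rho_k-v_k\ge(e^{-\pi\beta}-\tau)\hat d_k+\tau r_k>0$, we have $\theta\in(0,\pi)$ and $\hat\theta\in(0,\pi/2)$. With $\gamma=\gamma_{k+1}=\hat\theta-\theta$,
$$d_{k+1}=\frac s{\sin\theta},\qquad \hat d_{k+1}=\frac s{\sin\hat\theta},\qquad d_k-\rho_k=\frac{s\sin\gamma}{\sin\theta\sin\hat\theta}.$$
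It follows that $d_{k+1}-\rho_{k+1}=L\,(d_k-\rho_k)$, where
$$L=\cos\theta-B\sin\theta,\qquad B=\frac{e^{\beta\gamma}-\cos\gamma}{\sin\gamma}.$$
Quotients are extended continuously to $\gamma=0$. We claim that $|L|<1$ on $(0,\pi)\times(0,\pi/2]$.

For the upper bound, write
$$L=\frac{\cos\big((\theta+\hat\theta)/2\big)}{\cos(\gamma/2)}-\frac{e^{\beta\gamma}-1}{\sin\gamma}\,\sin\theta .$$
The first term is less than $1$, and the subtracted term is positive.

For the lower bound, $1+L=(\cot(\theta/2)-B)\sin\theta$. If $\gamma\le-\pi/2$, then $B<0$ and we are done. Otherwise $|\gamma|<\pi/2$ and $\theta\le\pi/2-\gamma$, so $\cot(\theta/2)\ge H:=\sec\gamma+\tan\gamma$. Since $\ln H=\int_0^\gamma\sec t\,dt$ and $\beta<1$,
$$H-B=\frac{H-e^{\beta\gamma}}{\sin\gamma}>0 .$$
This proves the claim.

Hence $|\tilde x_k|$ is nonincreasing for $k\ge1$. By the first fact above, $d_k$ and $\hat d_k$ are bounded. So $(\theta,\hat\theta)$ stays in a compact subset of $(0,\pi)\times(0,\pi/2]$, on which $\max|L|<1$. Thus $\tilde x_k$ decays exponentially, and the second fact gives the same for $\delta_k$. ∎

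## V. NUMERICAL ILLUSTRATION

Table 1 evaluates the threshold (14) for $d^*=20$ m and $k_x=1$. The first row uses the tangential speed simulated in [3]. The entries are values of the asymptotic formula, not simulation results, and $k_\zeta$ is assumed to satisfy (8) at each rate.

**Table 1.** Leading-order critical noise level of the projection estimator.

| $k_\omega$ | 20 Hz | 60 Hz | 240 Hz |
|---|---|---|---|
| 30 m/s | $0.54^\circ$ | $0.18^\circ$ | $0.045^\circ$ |
| 2 m/s | $0.036^\circ$ | $0.012^\circ$ | $0.0030^\circ$ |

At three quarters of the critical level, (18) already gives a worst-case error of $d^*/3$. Above that level the escape is gradual: by (15), a bias $\epsilon$ carries a distant agent outward at a speed of about $k_\omega\epsilon$. Under zero-mean noise, the wait before escape may be very long, since the proof relies on a rare run of samples.

## VI. CONCLUDING REMARKS

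Under fast sampling, the loop of [3] tolerates bearing noise only up to a level proportional to the sampling interval, and we identified the constant. No admissible radial controller improves this order. Within the class $\mathcal E$, spiral estimators are exactly those that permit a margin independent of the sampling interval. The estimator (12) has this margin and also preserves global convergence with exact bearings when $k_cT\le e^{-\pi\beta}$.

The negative results concern fixed memoryless estimators. They do not apply when the estimator gain is scaled with $T$, or when an extra state stores the previous position and so reveals $T$. We did not quantify the uniform margin of (12), or how small $T$ must be in the asymptotic statements. Explicit values for these, and robustness from arbitrary initial estimates, remain open.

## REFERENCES

[1] M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, "Target localization and circumnavigation using bearing measurements in 2D," in *Proc. 49th IEEE Conf. Decis. Control*, pp. 334–339, 2010.

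[2] M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, "Localization and circumnavigation of a slowly moving target using bearing measurements," *IEEE Trans. Autom. Control*, vol. 59, pp. 2182–2188, 2014.

[3] D. Sui and M. Deghat, "Integral compensation for discrete-time bearing-only target localization and circumnavigation," arXiv:2611.10762, 2026.

[4] V. J. Aidala and S. C. Nardone, "Biased estimation properties of the pseudolinear tracking filter," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 18, pp. 432–441, 1982.

[5] "A recursive total least squares solution for bearing-only target motion analysis and circumnavigation," arXiv:2508.11289, 2025.

[6] Y. Censor, P. P. B. Eggermont, and D. Gordon, "Strong underrelaxation in Kaczmarz's method for inconsistent systems," *Numer. Math.*, vol. 41, pp. 83–92, 1983.

[7] W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr., and R. R. Bitmead, "Parameter drift in LMS adaptive filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, pp. 868–879, 1986.

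[8] S. Cao, R. Li, Y. Shi, and Y. Song, "A low-cost estimator for target localization and circumnavigation using bearing measurements," *J. Franklin Inst.*, vol. 357, pp. 9654–9672, 2020.

[9] D. Sui and M. Deghat, "A bearing-rate-free implementation of a scalar estimator for bearing-only target localization and circumnavigation," arXiv:2611.11948, 2026.

[10] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
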